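\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BP}{\mathcal{B}}
\newcommand{\CM}{\mathcal{H}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Transformed $L_1$ at Unbounded Coherence: Robustness of the Model and Limits of the Difference of Convex Function Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The difference of convex function algorithm for the transformed $l_1$ penalty (DCATL1) starts from the $l_1$ solution and tries to improve it. In experiments, its advantage over $l_1$ persists on over-sampled matrices of high coherence. We ask whether the advantage survives as the over-sampling factor $F$ tends to infinity, and prove that generically it does not. The columns of our matrices sample a smooth curve, such as the one that defines the over-sampled discrete cosine transform (DCT), after an arbitrarily small smooth Gaussian perturbation. For a random sparse signal, the probability that $l_1$ minimization fails while one of the first $n$ iterates contains even one correct index is $O(nF^{-\gamma^n})$, for a constant $\gamma\in(0,1)$. The bound holds for every scheme that reweights only the indices it has already used. These include the difference of convex algorithms for $l_1-l_2$, MCP and SCAD, and reweighted $l_1$. We also show that DCATL1 meets any fixed stopping tolerance in a number of steps independent of $F$, and that for large $F$ its success rate is strictly below that of $l_1$. In contrast, the global TL1 minimizer recovers an $s$-sparse signal from $2s+1$ measurements with probability close to one, for a small penalty parameter that does not depend on $F$.
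\end{abstract}

\noindent\textbf{Keywords:} Transformed $l_1$ penalty, difference of convex function algorithm, reweighted $l_1$, coherent random matrices, smoothed analysis.

\section{Introduction}

In compressed sensing one seeks a sparse vector $x^*\in\R^N$ from data $y=Ax^*$, where $A$ is an $M\times N$ matrix and $M\ll N$. The standard convex method is basis pursuit,
\begin{equation}\label{bp}
\min_x \|x\|_1\quad s.t.\quad Ax=y .
\end{equation}
Zhang and Xin \cite{ZX} studied the non-convex transformed $l_1$ (TL1) model
\begin{equation}\label{tl1}
\min_x\ P_a(x)=\sum_i\frac{(a+1)|x_i|}{a+|x_i|}\quad s.t.\quad Ax=y,\qquad a>0,
\end{equation}
and a difference of convex function algorithm for it, DCATL1. Its first step is (\ref{bp}), and each later step is a weighted $l_1$ problem. They tested it on the over-sampled DCT matrices, with columns
\begin{equation}\label{dct}
M^{-1/2}\cos\big(2\pi\omega(j-1)/F\big),\quad j=1,\dots,N,\qquad \omega\ \text{uniform on }(0,1)^M ,
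\end{equation}
whose coherence tends to one as $F$ grows. Up to $F=20$, DCATL1 stayed near the top of the methods compared, while reweighted least squares deteriorated. They concluded that the algorithm is insensitive to the conditioning of $A$. Related experiments are reported in \cite{YLHX,YX,AWY}, and robustness to coherence remains a reason for choosing TL1 in applications \cite{Kl}.

The available theory concerns other situations. For matrices with independent Gaussian entries, one reweighting step improves the $l_1$ recovery threshold for certain amplitude distributions \cite{KXAH}. For arbitrary matrices, Yin and Xin \cite[Theorems 4.1 and 4.2]{YX} proved that DCATL1 retains a success of $l_1$ if $l_1$ recovers all signals with the same support, or if the non-zero entries have equal magnitude. These two theorems do not address the instances on which $l_1$ fails, and any advantage must come from those instances. The fine grid limit of the convex problem was analyzed by Duval and Peyr\'e \cite{DP1,DP2}, and local minimizers of concave penalties on measures by Pieper and Petrosyan \cite{PiP}. Closest to our subject is an observation of Cho, Mishra, Cai and Xu \cite{CMCX}. They found numerically that on a fine Fourier grid, reweighting single indices does worse than reweighting blocks. We know of no earlier treatment of the following question. {\it As $F\to\infty$, does DCATL1 still repair a positive fraction of the failures of basis pursuit?}

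We show that {\bf after an arbitrarily small smooth random perturbation of the matrix, it does not, and neither does any other scheme that takes a bounded number of steps and reweights only indices it has already used}. Fix $M$, the sparsity and the ratio $N/F$, and let $\eta$ be the size of the perturbation. Theorem \ref{main} implies that the iterates $x^k$ satisfy
\[
\PP\big(l_1\text{ fails, and }\supp x^k\cap\supp x^*\neq\emptyset\text{ for some }k\le n\big)\le Cn\,\eta^{-1}F^{-\gamma^n},
\]
with $\gamma\in(0,1)$. The theorem also shows that the iterates miss the true support by a number of grid points proportional to $F$. Combined with Theorems \ref{model} and \ref{compare}, it orders the success rates, for small $a$ and large $F$, as
\[
\text{DCATL1}\ <\ \text{basis pursuit}\ <\ \text{global TL1 minimization}.
\]

The reason is that a true index gets a favorable weight only after an iterate has landed on it, and on a fine grid this should be an accident. To prove so, one has to deal with weights that depend on the signal and may vary wildly with it. We never analyze the weights. Instead we show that an algorithm which keeps away from one true spike has too little information to find the others. Two monotonicity arguments then rule out reaching all the spikes in a single step.

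The use of a perturbation follows the smoothed analysis of Spielman and Teng \cite{ST}. Our results do not cover the unperturbed matrices (\ref{dct}), and an example shows that for a general curve the perturbation cannot be omitted. The results are asymptotic and do not contradict the experiments at $F\le20$.

Section 2 introduces the matrices and treats the model (\ref{tl1}). Section 3 describes the algorithms and bounds the stopping time of DCATL1. The main theorem is proved in section 4. Section 5 compares DCATL1 with basis pursuit, and section 6 concludes.

\section{Coherent Matrices and the TL1 Model}

\subsection{Sensing Matrices and Signals}

Fix integers $s\ge2$ and $M\ge2s$, and an interval $I=[0,T]$. For an integer $F\ge1$, let $\Gamma=I\cap F^{-1}\mathbb{Z}$, a grid with $N\ge TF$ points. We index vectors $x\in\R^N$ by $\Gamma$, and write $\mathbf 1_u$ for the unit vector at $u\in\Gamma$. The standard basis of $\R^M$ is $e_1,\dots,e_M$. The Euclidean norm is $|\cdot|$, and $\|f\|_{C^m}=\max_{i\le m}\max_I|f^{(i)}|$.

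The columns of $A$ are the values $\phi(u)$, $u\in\Gamma$, of the curve
\begin{equation}\label{curve}
\phi=\Phi+\eta\,(g_1,\dots,g_M),\qquad 0<\eta\le1 .
\end{equation}
Here $\Phi:I\to\R^M$ is any $C^{s+2}$ curve. It may be random, provided $\|\Phi\|_{C^3}$ is bounded by a constant; in the proofs we condition on it. The $g_m$ are independent copies of a process $g$ with the following properties.

\begin{cond}\label{cond}
The process $g$ is a centered Gaussian random element of $C^{s+2}(I)$. For some integer $r\geq1$, its Cameron--Martin space $\CM$ contains $C^r(I)$, and $\|h\|_\CM\le C\|h\|_{C^r}$.
\end{cond}

An example is the stationary Mat\'ern process with spectral density $(1+\xi^2)^{-r}$, $r\ge s+3$, for which $\CM$ is the Sobolev space $H^r(I)$. The choice $\Phi(t)=M^{-1/2}\cos(2\pi\omega t)$ gives a perturbation of (\ref{dct}). The choice $\Phi=0$ then gives a Gaussian matrix whose rows are independent with a Toeplitz covariance.

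We use two standard facts about Gaussian measures \cite[Chapters 2 and 3]{Bo}. The support of the law of $g$ is the closure of $\CM$, which here is all of $C^{s+2}(I)$. Also, for $0\ne h\in\CM$,
\begin{equation}\label{split}
g=g^\perp+Z\,h/\|h\|_\CM,\qquad Z\sim\mathcal N(0,1)\ \text{independent of }g^\perp .
\end{equation}
In particular, for every continuous linear functional $\ell$,
\begin{equation}\label{var}
\Var\ell(g)\ge\ell(h)^2/\|h\|_\CM^2 .
\end{equation}

The signal and the data are
\[
x^*=\sum_{j=1}^sc_j\mathbf 1_{t_j},\qquad y=Ax^*=\sum_{j=1}^sc_j\phi(t_j),\qquad S=\{t_1,\dots,t_s\}.
\]
The $t_j$ are uniform on $\Gamma$, the $c_j$ are standard normal, and $\Phi$, the $g_m$, the $t_j$ and the $c_j$ are all independent. We call $(\phi,t,c)$ an instance. Let $\BP$ be the event that $x^*$ is the unique solution of (\ref{bp}).

\begin{rmk}
The experiments of \cite{ZX} separate the spikes by two Rayleigh lengths, which here means $|t_i-t_j|\ge2$. If $T>2(s-1)$, this event has probability bounded below for large $F$. Our theorems then remain true after conditioning on it. (In the proof of Theorem \ref{compare}, take the points $\tau_j$ more than $2$ apart.)
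\end{rmk}

\subsection{Exact Recovery by the Global Minimizer}

Refining the grid does no harm to the model (\ref{tl1}). The proof of the next theorem is in appendix A.

\begin{theo}[Exact TL1 recovery on fine grids]\label{model}
Let $M\ge2s+1$ and $\epsilon>0$. There are $a_0>0$ and $F_0$ such that, for all $a\le a_0$ and $F\ge F_0$, the signal $x^*$ is the unique solution of (\ref{tl1}) with probability at least $1-\epsilon$.
\end{theo}

\section{DC Algorithm and Support Reweighting}

\subsection{A Class of Algorithms}

A solution of $Ax=y$ is called basic if the columns indexed by its support are linearly independent. There are finitely many basic solutions, and each has at most $M$ non-zero entries.

\begin{defin}[Support reweighting scheme]\label{scheme}
Let $U_0=\emptyset$ and $U_k=\bigcup_{l\le k}\supp x^l$. A support reweighting scheme takes $x^k$, $k\ge1$, to be a basic solution of
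\begin{equation}\label{lp}
\min_x\ \sum_{u\in\Gamma}\big(w_u^+\max(x_u,0)+w_u^-\max(-x_u,0)\big)\quad s.t.\quad Ax=y .
\end{equation}
The weights $w_u^\pm\in[0,\infty)$ are Borel functions of $(F,k,y,x^1,\dots,x^{k-1})$, subject only to
\[
w_u^+=w_u^-=1\qquad\text{for }u\notin U_{k-1}.
\]
If several basic solutions are optimal, the lexicographically smallest is taken.
\end{defin}

The linear program (\ref{lp}) is feasible and bounded below, so it has an optimal basic solution. The first step is always (\ref{bp}). By duality, the optimal value of (\ref{lp}) is
\begin{equation}\label{dual}
\max\big\{\langle p,y\rangle:\ -w_u^-\le\langle p,\phi(u)\rangle\le w_u^+\ \text{ for all }u\in\Gamma\big\}.
\end{equation}
For an optimal pair $(x,p)$, the upper constraint is tight where $x_u>0$ and the lower one where $x_u<0$. Conversely, suppose that $x$ is basic, and that $p$ satisfies these equalities and has strict inequalities off $\supp x$. Then $x$ is the unique minimizer, and we call $p$ a strict certificate for $x$.

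To place DCATL1 in this class, write
\[
P(x):=\frac a{a+1}P_a(x)=\|x\|_1-H(x),\qquad H(x)=\sum_u\frac{x_u^2}{a+|x_u|},\qquad w_a(z):=\frac{a^2}{(a+|z|)^2}.
\]
The constrained DCATL1 \cite[Algorithm 3]{ZX}, with its sub-problems solved exactly, is
\begin{equation}\label{dca}
x^0=0,\qquad x^{k+1}\in\arg\min\{\|x\|_1-\langle v^k,x\rangle:\ Ax=y\},\qquad v^k=\nabla H(x^k).
\end{equation}
Here $v^k_u=\sign(x^k_u)(1-w_a(x^k_u))$, so (\ref{dca}) is (\ref{lp}) with $w_u^\pm=1\mp v^k_u$. We select minimizers as in Definition \ref{scheme}. Given a tolerance $\epsilon_{outer}>0$, the output $\hat x$ is $x^{k+1}$ for the first $k\ge1$ with $|x^{k+1}-x^k|<\epsilon_{outer}$.

Other choices of $v^k$ give the DC algorithms for $l_1-l_2$ \cite{YLHX} and for MCP, SCAD and capped $l_1$ (see \cite{YX}). Reweighted $l_1$ \cite{CWB} has weights $\epsilon/(\epsilon+|x_u^{k}|)$. Iterative support detection \cite{WY} sets some weights on the current support to zero. All of these fit Definition \ref{scheme}, even if their parameters are adapted to the past iterates.

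\subsection{Stopping Time of DCATL1}

The penalty $P_a$ is bounded, so its decrease does not control the size of the iterates or of their increments. The stopping time can nevertheless be bounded without reference to $N$.

\begin{theo}[Uniform stopping]\label{stop}
There is $n_0=n_0(M,a,\epsilon_{outer},R)$ such that DCATL1 stops within $n_0$ steps, for every matrix with $M$ rows and all data with $\|x^1\|_1\le R$.
\end{theo}

\begin{proof}
Let every run continue past its stopping time. By optimality there are vectors $q^k$ in the row space of $A$ such that, for all $k,l,m\ge1$,
\begin{equation}\label{kkt}
q^k+v^{k-1}\in\partial\|x^k\|_1,\qquad\langle q^k,x^l-x^m\rangle=0,\qquad\|x^k\|_0\le M .
\end{equation}
In particular $\|q^k\|_\infty\le2$. The function $H$ is convex with a $(2/a)$-Lipschitz gradient, so
\[
H(x^k)-H(x^l)\ge\langle v^l,x^k-x^l\rangle+\tfrac a4|v^k-v^l|^2 .
\]
By (\ref{kkt}), we may replace $v^l$ in the inner product by $\xi=q^{l+1}+v^l\in\partial\|x^{l+1}\|_1$. Since $\langle\xi,x^l\rangle\le\|x^l\|_1$, we get
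\begin{equation}\label{key}
P(x^k)-P(x^l)+\tfrac a4|v^k-v^l|^2\le\|x^k\|_1-\langle\xi,x^k\rangle\le2\sum_{u:\ x_u^kx_u^{l+1}\le0}|x_u^k| .
\end{equation}
For $k=l+1$ the right side vanishes. Hence $P(x^l)$ is non-increasing and $|v^{l+1}-v^l|\to0$.

Suppose there are runs with $\|x^1\|_1\le R$ and arbitrarily large stopping times. Comparing $x^{k+1}$ with $x^k$ in (\ref{dca}) gives $w_a(\|x^k\|_\infty)\|x^{k+1}\|_1\le\|x^k\|_1$. So for each fixed $k$, the vector $x^k$ is bounded over all these runs. Number the indices of each run in order of first use, so that $\supp x^k\subset\{1,\dots,kM\}$, and pad with zeros. A diagonal argument gives limit sequences $(x^k,q^k)$ that satisfy (\ref{kkt}), hence (\ref{key}) and its consequences, and have $|x^{k+1}-x^k|\ge\epsilon_{outer}$ for all $k\geq1$. We show that this limit sequence is bounded.

Let $m\in\{0,\dots,M\}$ be the largest number for which there is $b\in(0,1]$ such that, for all large $k$, at least $m$ entries of $v^k$ have modulus at least $b$. For a given $k$, let $B$ index the $m$ largest entries of $x^k$ in modulus, and let $\mu=\sum_{u\notin B}|x^k_u|$. By maximality of $m$, we can fix a large $k$ with
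\[
|v^k_u|\geq b\ \ (u\in B),\qquad 8\mu/a\le(b/4)^2,\qquad |v^{l+1}-v^l|\le b/4\ \ (l\ge k).
\]
We claim that $|v^l-v^k|\le b/4$ for all $l\ge k$. If this holds for $l$, then $|v^{l+2}-v^k|\le3b/4$, so $x^{l+2}$ and $x^k$ have the same signs on $B$. Now (\ref{key}) for the pair $(k,l+1)$ gives $\frac a4|v^{l+1}-v^k|^2\le2\mu$, which completes the induction.

Off $B$ we have $|v^l_u|\le2\mu/a+b/4\le1/2$, so these entries of $x^l$ are bounded. On $B$, the entry $x^l_u$ has the sign of the non-zero number $q^k_u=\sign(x^k_u)-v^{k-1}_u$. Since $\langle q^k,x^l\rangle$ does not depend on $l$, these entries are bounded too. For bounded iterates, $|v^{l+1}-v^l|\to0$ implies $|x^{l+1}-x^l|\to0$, a contradiction.
\end{proof}

\section{Reweighting after a Failure of Basis Pursuit}

In this section, $C$ and $L_0$ denote constants that depend only on $M$, $s$, $T$, the law of $g$ and the bound on $\|\Phi\|_{C^3}$. Distances are measured in $I$, so one grid step has length $1/F$.

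\begin{theo}[No repair of $l_1$ failures]\label{main}
There is $\gamma=\gamma(M,r)\in(0,1)$ such that, for every support reweighting scheme, all $n,F\ge1$ and all $\delta\in[1/F,1]$,
\[
\PP\big(\BP^c\cap\{\dist(U_n,S)\le\delta\}\big)\le Cn\,\eta^{-1}\delta^{\gamma^n}.
\]
\end{theo}

\begin{rmk}
Take $\delta=1/F$. Outside an event of probability $Cn\eta^{-1}F^{-\gamma^n}$, either basis pursuit succeeds, or each of $x^1,\dots,x^n$ has support disjoint from $S$, and so has relative $l_2$ error at least $1$. For fixed $\eta$, the bound tends to zero even if $n$ is a small multiple of $\log\log F$. For fixed $n$, it allows $\eta$ to decay like a small power of $1/F$.
\end{rmk}

For the proof, fix $n$ and a number
\begin{equation}\label{L}
L\ge\max\{L_0,\ \eta^{-1},\ nM+1\},
\end{equation}
with $L_0$ large. Fix also $\psi\in C_c^\infty(-1,1)$ with $\psi(z)=1-z^2$ for $|z|\le1/2$ and $0\le\psi\le3/4$ elsewhere.

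\subsection{Regular Instances}

Let $\Omega$ be the set of instances with the following properties:
\begin{itemize}
\item[(i)] $\|\phi\|_{C^3}\le L$, $\ 1/L\le|c_j|\le L$ for all $j$, and the points $0,t_1,\dots,t_s,T$ are at least $1/L$ apart;
\item[(ii)] the $M\times2s$ matrix with columns $\phi(t_j),\phi'(t_j)$ has smallest singular value at least $1/L$;
\item[(iii)] $|p|\le L\max_I|\langle p,\phi\rangle|$ for all $p\in\R^M$.
\end{itemize}

\begin{lem}\label{regular}
If $F\ge L$, then $\PP(\Omega^c)\le C\eta^{-1}L^{-1/(2r)}$.
\end{lem}

\begin{proof}
Let $X$ be an $M\times m$ Gaussian matrix, $m\le M$, with independent rows whose covariances have all eigenvalues at least $\tau^2$. Then
\begin{equation}\label{smin}
\PP(\sigma_{\min}(X)\le\epsilon)\le C\epsilon/\tau .
\end{equation}
Indeed, $X$ has the law of $X_0+\tau X_1$, where $X_1$ is standard Gaussian and independent of $X_0$. Given $X_0$ and the other columns, the distance from one column to the span of the others is at least the modulus of a normal variable of variance $\tau^2$. The least of these $m$ distances is at most $\sqrt m\,\sigma_{\min}(X)$.

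Put $d=L^{-1/(2r)}\ge1/F$. The bounds on $\phi$ and $c$ in (i) fail with probability at most $C/L$. The points in (i) are $d$ apart except with probability $Cd$. When they are, apply (\ref{var}) to
\[
\ell(f)=\sum_j\big(\alpha_jf(t_j)+\beta_jf'(t_j)\big),\qquad h(z)=\sum_j\big(\alpha_j+\beta_j(z-t_j)\big)\psi\big(2(z-t_j)/d\big).
\]
We have $\ell(h)=|(\alpha,\beta)|^2$ and $\|h\|_\CM\le Cd^{-r}|(\alpha,\beta)|$. So (\ref{smin}) applies to the matrix in (ii) with $\tau=\eta d^r/C$, and (ii) fails with probability at most $C\eta^{-1}L^{-1/2}$. The same argument applies, with $\tau=\eta/C$, to the values of $\phi$ at $M$ fixed distinct points. It shows that (iii) fails with probability at most $C\eta^{-1}L^{-1}$.
\end{proof}

\begin{lem}\label{dualbound}
Let $F\ge2L^3$, let the instance lie in $\Omega$, and let $p$ be dual feasible at a step $k\le n$. Then $q=\langle p,\phi\rangle$ satisfies $\max_I|q|\le1+2L^3/F$ and $\|q\|_{C^3}\le2L^2$.
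\end{lem}

\begin{proof}
Since $|U_{k-1}|\le nM$, every point of $I$ is within $(nM+1)/F\le L/F$ of a grid point at which $|q|\le1$. By (i) and (iii), $\|q\|_{C^3}\le L^2\max|q|$. Therefore $\max|q|\le1+(L^3/F)\max|q|$, and both claims follow.
\end{proof}

\subsection{Hiding One Spike}

A scheme is not affected by the columns that it does not use.

\begin{lem}\label{delete}
Let $W\subset\Gamma$, and suppose $U_k\cap W=\emptyset$. Then $x^1,\dots,x^k$ are also the iterates of the scheme run with the added constraint $x_W=0$. This restricted run depends only on $W$, $y$ and the columns outside $W$.
\end{lem}

\begin{proof}
If the two runs agree before step $l\le k$, they have the same weights at step $l$. The vector $x^l$ is feasible for the restricted program, so the two optimal values agree. The optimal basic solutions of the restricted program thus form a subset of those of the full program, and this subset contains $x^l$. Hence $x^l$ is its smallest element.
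\end{proof}

The next lemma says that, when one spike is hidden, the data can be treated as independent of the other spikes. The price does not depend on $F$. For an index $j$ and a scale $0<\beta\le1/L$, put
\[
\psi_j(z)=\psi\big((z-t_j)/\beta\big),\qquad\phi^\circ=\phi-\psi_j\,\phi(t_j),\qquad\kappa=(r+5)M .
\]
The curve $\phi^\circ$ vanishes at $t_j$ and equals $\phi$ outside $(t_j-\beta,t_j+\beta)$. The amplitudes $c$ and the locations $t_i$, $i\ne j$, are independent of $(\phi^\circ,t_j)$.

\begin{lem}\label{hide}
For every Borel set $E$,
\[
\PP\big(\Omega\cap\{(\phi^\circ,t,c,y)\in E\}\big)\le\beta^{-\kappa}\sup_{\bar y\in\R^M}\PP\big((\phi^\circ,t,c,\bar y)\in E\big).
\]
\end{lem}

\begin{proof}
Fix $(t,c)$ satisfying the conditions in (i), and write $f^\circ=f-\psi_jf(t_j)$ for scalar functions too. The conditional variance of $g(t_j)$ given $g^\circ$ is the infimum of $\Var(g(t_j)-\ell(g^\circ))$ over finite linear combinations $\ell$ of point evaluations. Since $\psi_j^\circ=0$, the functional $f\mapsto f(t_j)-\ell(f^\circ)$ takes the value $1$ at $\psi_j$. By (\ref{var}), the conditional variance is at least $\|\psi_j\|_\CM^{-2}\ge\beta^{2r}/C$.

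Now $y=\sum_{i\ne j}c_i\phi^\circ(t_i)+c_j\phi(t_j)$. Given $(\phi^\circ,t,c)$, this vector has a Gaussian density bounded by $(CL\eta^{-1}\beta^{-r})^M$. On $\Omega$ it lies in the ball of radius $sL^2$. We integrate over this ball and use Fubini's theorem. The resulting factor is at most $(CL^4\beta^{-r})^M\le\beta^{-\kappa}$.
\end{proof}

\subsection{Approximate Certificates}

Basis pursuit is unlikely to fail by a small margin. We prove this by moving the curve along a line on which success is monotone, in the spirit of the gap estimates of Beier and V\"ocking \cite{BV}. The certificate we construct is non-degenerate in the sense of \cite{DP1}.

\begin{lem}\label{margin}
For $d>0$, let $\mathcal A(d)$ be the event that some $q=\langle p,\phi\rangle$ satisfies
\[
\max_I|q|\le1+d^9,\qquad\sign(c_j)\,q(t_j)\ge1-d^9\quad(1\le j\le s).
\]
Then $\PP(\Omega\cap\mathcal A(d)\cap\BP^c)\le L^{r+9}d$.
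\end{lem}

\begin{proof}
We may assume $d\le L^{-7}$. Fix $(t,c)$ satisfying the conditions in (i), and put
\[
\sigma_j=\sign c_j,\qquad\Psi(z)=\sum_j\sigma_j\psi\big(2L(z-t_j)\big).
\]
On $\Omega\cap\mathcal A(d)$ we have $\|q\|_{C^3}\le2L^2$ and $|p|\ge1/(2L)$. So $\langle p,e\rangle\ge L^{-2}$ for some $e\in\{\pm e_1,\dots,\pm e_M\}$. Let $\mathcal A_e$ be the part of $\Omega\cap\mathcal A(d)$ on which $p$ can be chosen with this property for a given $e$. We claim:
\begin{equation}\label{claim}
\text{if }\phi\in\mathcal A_e,\quad\lambda\ge L^7d,\quad\tilde\phi=\phi+\lambda\Psi e\in\Omega,\quad\text{then }\tilde\phi\in\BP .
\end{equation}

We have $\sigma_j\big(q(t_j\pm d^3)-q(t_j)\big)\le2d^9$. Taylor's formula, applied to each of these two inequalities and to their sum, gives
\[
|q'(t_j)|\le2L^2d^3,\qquad\sigma_jq''(t_j)\le2L^2d^3 .
\]
By (i) and (ii) for $\tilde\phi$, there is $\tilde q=\langle\tilde p,\tilde\phi\rangle$ with
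\[
\tilde q(t_j)=\sigma_j-q(t_j),\qquad\tilde q'(t_j)=-q'(t_j),\qquad\|\tilde q\|_{C^3}\le L^5d^3 .
\]
Put $\mu=\lambda\langle p,e\rangle\ge L^5d$ and $Q=\langle p+\tilde p,\tilde\phi\rangle=q+\mu\Psi+\tilde q$. Then $Q(t_j)=(1+\mu)\sigma_j$ and $Q'(t_j)=0$. Within distance $d$ of $t_j$,
\[
\sigma_jQ''\le4L^2d+L^5d^3-8L^2\mu<0,\qquad\sigma_jQ\ge-1-2L^5d^3>-1-\mu .
\]
At distance at least $d$ from $S$ we have $|\Psi|\le1-4L^2d^2$, so
\[
|Q|\le1+\mu+2L^5d^3-4L^2d^2\mu<1+\mu .
\]
Thus $|Q|<1+\mu$ on $I\setminus S$. By (ii), $x^*$ is basic, and $(p+\tilde p)/(1+\mu)$ is a strict certificate for it. This proves (\ref{claim}).

By (\ref{claim}), each line $\{\phi+\lambda\Psi e:\lambda\in\R\}$ meets $\mathcal A_e\cap\BP^c$ in a set of parameters $\lambda$ of diameter at most $L^7d$. By (\ref{split}), this event has probability at most $L^7d\,\|\Psi\|_\CM/\eta\le CL^{r+8}d$. Summing over the $2M$ choices of $e$ finishes the proof.
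\end{proof}

\subsection{Proof of Theorem \ref{main}}

Put $\Lambda=9(\kappa+1)(\kappa+2)$. We first control a single step.

\begin{lem}\label{step}
Let $1\le k\le n$, $0<\delta\le L^{-3}$ and $\delta^\Lambda\ge1/F$. The event
\[
\mathcal E=\Omega\cap\BP^c\cap\{\dist(U_{k-1},S)>\delta\}\cap\{\dist(\supp x^k,S)\le\delta^\Lambda\}
\]
has probability at most $\delta$.
\end{lem}

\begin{proof}
Set $\beta=\delta^{9(\kappa+2)}$ and $\epsilon=\beta^{\kappa+1}=\delta^\Lambda$. Then $1/F\le\epsilon\le\beta\le\delta$ and $F\ge2L^3$. We cover $\mathcal E$ by three events.

\medskip\noindent
1) {\it Some $t_j$ is at distance more than $\beta$ from $\supp x^k$.}
Fix $j$, and form $\phi^\circ$ at scale $\beta$. The set $U_k$ avoids $W=\Gamma\cap[t_j-\beta,t_j+\beta]$. By Lemma \ref{delete}, $U_k=U(\phi^\circ,t_j,y)$, where $U$ is the union of the first $k$ supports of the restricted run. (Let $U$ be empty if that run is infeasible.) The set $U$ has at most $L$ points, and on our event some $t_i$ with $i\ne j$ is within $\epsilon$ of it.

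For a fixed vector $\bar y$, the point $t_i$ is uniform on $\Gamma$ and independent of $U(\phi^\circ,t_j,\bar y)$. It is within $\epsilon$ of this set with probability at most $L(2\epsilon F+1)/N\le CL\epsilon$. By Lemma \ref{hide} and a sum over $i$ and $j$, case 1 has probability at most
\[
CL\beta^{-\kappa}\epsilon=CL\beta\le\delta^2 .
\]

\medskip
Outside case 1, each $t_i$ is within $\beta$ of a point $u_i\in\supp x^k$. Let $\sigma_i=\sign x^k_{u_i}$, let $p$ be dual optimal at step $k$, and let $q=\langle p,\phi\rangle$. Since $u_i\notin U_{k-1}$, its weights equal $1$, so $q(u_i)=\sigma_i$. Lemma \ref{dualbound} gives
\begin{equation}\label{touch}
|q(t_i)-\sigma_i|\le2L^2\beta\qquad(1\le i\le s).
\end{equation}

\medskip\noindent
2) {\it $\sigma_i=\sign c_i$ for all $i$.}
By (\ref{touch}) and Lemma \ref{dualbound}, the event $\mathcal A(d)$ holds with $d^9=2L^3\beta$. By Lemma \ref{margin}, case 2 has probability at most $L^{r+10}\beta^{1/9}\le\delta^{-\kappa}\delta^{\kappa+2}=\delta^2$.

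\medskip\noindent
3) {\it $\sigma_j=-\sign c_j$ for some $j$.}
Fix $j$ and $\sigma\in\{\pm1\}^s$. Let $\mathcal E_{j,\sigma}$ be the part of $\mathcal E$ on which $\sigma_jc_j<0$ and points $u_i$ as above exist with the signs $\sigma_i$. On this event, by (\ref{touch}), the optimal value $V=\langle p,y\rangle=\sum_ic_iq(t_i)$ of step $k$ satisfies
\begin{equation}\label{value}
\Big|V+|c_j|-\sum_{i\ne j}\sigma_ic_i\Big|\le2sL^3\beta .
\end{equation}
We show that (\ref{value}) confines $c_j$ to a short interval.

This time form $\psi_j$ and $\phi^\circ$ at scale $\delta$. Fix $\phi^\circ$, $t$, $(c_i)_{i\ne j}$ and a vector $\bar y$. For $b\ne0$, consider the instance with $c_j=b$ and curve
\begin{equation}\label{rebuild}
\phi_b=\phi^\circ+b^{-1}\psi_j\Big(\bar y-\sum_{i\ne j}c_i\phi^\circ(t_i)\Big).
\end{equation}
On $\Omega$, the choice $\bar y=y$, $b=c_j$ gives back the original instance. Let $J$ be the set of $b$ for which the instance (\ref{rebuild}) lies in $\mathcal E_{j,\sigma}$.

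All instances with $b\in J$ have the data $\bar y$ and the same columns outside $W=\Gamma\cap[t_j-\delta,t_j+\delta]$. Their first $k-1$ iterates avoid $W$, so they coincide by Lemma \ref{delete}. Hence the weights at step $k$ are the same for all $b\in J$, and they equal $1$ on $W$.

Take $b,b'\in J$ with $|b|<|b'|$. Both have the sign $-\sigma_j$, so
\[
\phi_{b'}=\phi_b-\lambda\,\psi_j\,\phi_b(t_j),\qquad\lambda=1-b/b'\in(0,1).
\]
Let $p$ be dual optimal for the instance $b$, and let $q=\langle p,\phi_b\rangle$. For $u\in W$ we have $|q(u)|\le1$ and $|q(u)-\sigma_j|=|q(u)-q(u_j)|\le4L^2\delta\le1$. Thus $\sigma_jq(u)\in[0,1]$ on $W$, and in particular at $t_j$. It follows that
\[
|\langle p,\phi_{b'}(u)\rangle|=|q(u)-\lambda\psi_j(u)q(t_j)|\le1\qquad(u\in W).
\]
The other columns are unchanged. So $p$ is dual feasible for the instance $b'$, and $V(b')\ge\langle p,\bar y\rangle=V(b)$. Applying (\ref{value}) to both instances gives $|b'|-|b|\le4sL^3\beta$.

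Therefore $J$ has diameter at most $4sL^3\beta$. For fixed $\bar y$, the standard normal variable $c_j$ is independent of the variables that define $J$, so $\PP(c_j\in J)\le4sL^3\beta$. By Lemma \ref{hide} at scale $\delta$ and a sum over $j$ and $\sigma$, case 3 has probability at most $C\delta^{-\kappa}L^3\beta\le\delta^2$.

\medskip
The three cases together give $\PP(\mathcal E)\le3\delta^2\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $L=\delta^{-1/(3\Lambda^n)}\geq1$ and $\gamma=1/(6r\Lambda)$. Then $L^{-1/(2r)}\le\delta^{\gamma^n}$, so it suffices to bound the probability by $Cn\eta^{-1}L^{-1/(2r)}$. If (\ref{L}) fails, this quantity is at least $1$ for a suitable $C$. So assume (\ref{L}).

Let $\delta_k=L^{-3\Lambda^k}$, so that $\delta_0=L^{-3}$, $\delta_k=\delta_{k-1}^\Lambda$ and $\delta_n=\delta\ge1/F$. If $\dist(U_n,S)\le\delta$, there is a first $k\in\{1,\dots,n\}$ with $\dist(\supp x^k,S)\le\delta_k$. For this $k$ we have $\dist(U_{k-1},S)>\delta_{k-1}$. By Lemmas \ref{regular} and \ref{step}, the probability in the theorem is at most
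\[
\PP(\Omega^c)+\sum_{k=1}^n\delta_{k-1}\le C\eta^{-1}L^{-1/(2r)}+nL^{-3}.\qedhere
\]
\end{proof}

\section{Comparison of DCATL1 with Basis Pursuit}

\subsection{Success Rates}

We now run DCATL1 until its own stopping rule is met, with no cap on the number of steps.

\begin{theo}[DCATL1 falls behind $l_1$]\label{compare}
Fix $\eta\in(0,1]$, $a>0$ and $\epsilon_{outer}>0$. As $F\to\infty$, the output $\hat x$ of DCATL1 satisfies:
\begin{enumerate}
\item $\PP(\BP^c\cap\{\supp\hat x\cap S\ne\emptyset\})\to0$, although $\liminf\PP(\BP^c)>0$;
\item $\liminf\,\big(\PP(\BP)-\PP(\hat x=x^*)\big)>0$.
\end{enumerate}
\end{theo}

\begin{proof}
Since $\|x^1\|_1\le\|c\|_1$, Theorems \ref{stop} and \ref{main} bound the first probability by $\PP(\|c\|_1>R)+o(1)$, for every $R$. So it tends to zero. It remains to show that the events $\BP^c$ and $\BP\cap\{\hat x\ne x^*\}$ have probabilities bounded below.

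Choose distinct interior points $\tau_1,\dots,\tau_s,z_0,\dots,z_M$ of $I$. Put $\psi_\tau(z)=\psi((z-\tau)/d)$, with $d$ so small that the bumps at these points have disjoint supports in $I$. For $b\in{\rm span}\{e_1,e_2\}$, define
\[
\phi_0(z)=\sum_{j=1}^s\psi_{\tau_j}(z)\big(e_j+(z-\tau_j)e_{s+j}\big)+\psi_{z_0}(z)\,b+\frac12\sum_{m=1}^M\psi_{z_m}(z)\,e_m,\qquad c^0=(1,2,\dots,s).
\]
The law of $g$ has full support. Hence every neighborhood of $(\phi_0,\tau,c^0)$ in $C^2\times I^s\times\R^s$ has probability bounded below as $F\to\infty$.

Consider (\ref{lp}) with $w^+_{t_j}=w(c_j)$ and unit weights off $S$, where $w\equiv1$ or $w=w_a$. Suppose that
\begin{equation}\label{decoy}
w(1)\,b_1+w(2)\,b_2>1 .
\end{equation}
We claim that $x^*$ is not optimal, for all instances in a small neighborhood and all large $F$. Otherwise there are instances tending to $(\phi_0,\tau,c^0)$, with $F\to\infty$, and dual feasible vectors $p$ with $\langle p,\phi(t_j)\rangle=w(c_j)$. The constraints at the grid points nearest to $z_1,\dots,z_M$ keep $p$ bounded. Any limit point has $p_1=w(1)$, $p_2=w(2)$ and $|\langle p,b\rangle|\le1$, contrary to (\ref{decoy}).

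The choice $w\equiv1$, $b=2e_1$ gives $\liminf\PP(\BP^c)>0$.

Next take $w=w_a$ and $b=2(e_1-e_2)/(w_a(1)-w_a(2))$, so that (\ref{decoy}) holds. For $p_0=e_1+\dots+e_s$, the function $\langle p_0,\phi_0\rangle$ takes values in $[0,1]$. It equals $1$ only at the $\tau_j$, where its second derivative is negative. The vectors $\phi_0(\tau_j)=e_j$ and $\phi_0'(\tau_j)=e_{s+j}$ are independent. So every nearby instance has a vector $p$ near $p_0$ for which $q=\langle p,\phi\rangle$ satisfies $q(t_j)=1$ and $q'(t_j)=0$. Closeness in $C^2$ gives $|q|<1$ off $S$. Thus $\BP$ holds and $x^1=x^*$.

By the claim, $x^*$ is not optimal at the second step of (\ref{dca}). Convexity of $H$ then gives $P(x^2)<P(x^*)$. Since $P(x^k)$ is non-increasing, $\hat x\ne x^*$.
\end{proof}

For $M\ge2s+1$, Theorems \ref{model} and \ref{compare} give the ordering of success rates stated in the introduction. The proof shows that the gap between DCATL1 and basis pursuit is positive, but gives no useful estimate of its size.

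\subsection{Role of the Perturbation}

For special curves and $\eta=0$, DCATL1 repairs a positive fraction of the $l_1$ failures for all large $F$. Take $T=4$, $M=5$, $s=2$, and
\[
f_1(z)=(\cos z,\sin z,0,0,0),\qquad f_2(z)=(0,0,\cos z,\sin z,0).
\]
Let $\chi\in C_c^\infty(0,1)$ satisfy $0\le\chi\le1$, with $\chi=1$ on $[\frac14,\frac34]$. For $z\in[0,1]$ and $i=0,1,2,3$, let $\Phi(i+z)$ be $\chi(z)$ times
\[
f_1(z),\qquad f_2(z),\qquad f_1(z)+e_5,\qquad 2f_2(z)-2e_5,
\]
respectively. With probability bounded below, $x^*=c_1\mathbf 1_{z_1}+c_2\mathbf 1_{1+z_2}$ with $z_1,z_2\in[\frac14,\frac34]$, $c_1>4a$ and $0<c_2<a/20$. At the first step, $f_1(z_1)+\frac12f_2(z_2)$ is a strict certificate for
\[
x^1=(c_1-c_2)\mathbf 1_{z_1}+c_2\mathbf 1_{2+z_1}+\tfrac12c_2\mathbf 1_{3+z_2}\ne x^* .
\]
The new weight $w^+$ is below $0.1$ at $z_1$, and above $0.9$ at the other two points. So at the second step, $w_a(c_1-c_2)f_1(z_1)+f_2(z_2)+0.7e_5$ is a strict certificate for $x^*$, and $x^2=x^*$. The example relies on one arc of $\Phi$ being an exact translate of another, which the perturbation in (\ref{curve}) destroys.

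\section{Concluding Remarks}

On perturbed over-sampled matrices, the TL1 model and its DC algorithm behave differently as the grid is refined. The model needs only $2s+1$ measurements. The algorithm repairs a vanishing fraction of the failures of basis pursuit, and it loses a positive fraction of the successes. Changing the penalty or tuning $a$ does not restore the repairs within a bounded number of steps, since Theorem \ref{main} is uniform over the weights.

The hypothesis that matters is that unused indices keep the weight $1$. Methods that lower the weights in a neighborhood of the current support, such as block reweighting \cite{CMCX} and reweighted atomic norm minimization \cite{YaX}, are not subject to the theorem. Our result gives a theoretical reason for that design. It remains open whether Theorem \ref{compare} holds for the unperturbed matrices (\ref{dct}), and how large $F$ must be, in terms of $M$ and $s$, for the advantage of DCATL1 to disappear.

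\appendix
\section{Proof of Exact TL1 Recovery on Fine Grids (Theorem \ref{model})}

Let $\tau_1,\dots,\tau_s$ be independent and uniform on $(0,T)$. Put $t_j=\lfloor N\tau_j/T\rfloor/F$. Then $t_j$ is uniform on $\Gamma$, and $t_j\to\tau_j$ as $F\to\infty$. Almost surely the $\tau_j$ are distinct, the $c_j$ are non-zero, and, as in Lemma \ref{regular}, the $2s$ vectors $\phi(\tau_j),\phi'(\tau_j)$ are independent.

Consider functionals
\begin{equation}\label{jets}
\ell(f)=\sum_{i=1}^m\sum_{l=0}^{\nu_i-1}\alpha_{il}f^{(l)}(z_i)-\alpha_0\sum_{j=1}^sc_jf(\tau_j),
\end{equation}
where the $z_i\in I$ are distinct and the positive integers $\nu_i$ sum to $s$. We claim that, almost surely,
\begin{equation}\label{generic}
\ell(\phi)\ne0\quad\text{for every functional (\ref{jets}) that is not identically zero on }C^\infty(I).
\end{equation}
This is the usual dimension count for Gaussian fields, known as Bulinskaya's lemma. Fix $\tau$, $c$ and the $\nu_i$, and normalize $|\alpha|=1$. The parameters $(z,\alpha)$ with $\ell\not\equiv0$ form a countable union of compact subsets of a manifold of dimension $m+s\le2s$. On each of these sets, $\Var\ell(g)$ is continuous and, by (\ref{var}), positive. Also $\ell(\phi)$ is Lipschitz in the parameters. If its Lipschitz constant is at most $K$ and it has a zero, then $|\ell(\phi)|\le K\epsilon$ at one of the $O(\epsilon^{-2s})$ points of an $\epsilon$-net. This has probability $O(\epsilon^{M-2s})$. Letting $\epsilon\to0$ and then $K\to\infty$ proves (\ref{generic}).

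Fix $(\phi,\tau,c)$ with all these properties, and any sequence along which $a\to0$ and $F\to\infty$. By bounded convergence, it suffices to show that $x^*$ is eventually the unique solution of (\ref{tl1}). Suppose instead that along a subsequence there are vectors $x\ne x^*$ with $Ax=y$ and
\begin{equation}\label{comp}
\sum_u\frac{|x_u|}{a+|x_u|}\le\sum_{j=1}^s\frac{|c_j|}{a+|c_j|}<s .
\end{equation}
Let $b_1,\dots,b_s$ be the $s$ largest entries of $x$ in modulus, located at distinct points $u_1,\dots,u_s$. Let $\mu$ be the $l_1$ norm of the remaining entries. By (\ref{comp}), each remaining entry has modulus less than $sa$. Hence
\begin{equation}\label{tail}
\frac{\mu}{(s+1)a}\le\sum_{j=1}^s\Big(\frac{|c_j|}{a+|c_j|}-\frac{|b_j|}{a+|b_j|}\Big)<s .
\end{equation}
In particular $\mu\to0$, and $\sum_jb_j\phi(u_j)\to\sum_jc_j\phi(\tau_j)$.

Pass to a subsequence along which the $u_j$ converge to distinct points $z_i$ with multiplicities $\nu_i$. Within the $i$-th cluster, express the columns $\phi(u_j)$ through their divided differences of orders $0,\dots,\nu_i-1$. These converge to the vectors $\phi^{(l)}(z_i)/l!$. By (\ref{generic}) with $\alpha_0=0$, the $s$ limit vectors are independent. So the coefficients of $\sum_jb_j\phi(u_j)$ in the divided differences converge. In the limit we obtain a functional (\ref{jets}) with $\alpha_0=1$ and $\ell(\phi)=0$. By (\ref{generic}) it vanishes identically. Therefore all $\nu_i$ equal $1$ and, after relabeling, $u_j\to\tau_j$ and $b_j\to c_j$.

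The map $(b,u)\mapsto\sum_jb_j\phi(u_j)$ has an injective differential at $(c,\tau)$, so it is bi-Lipschitz near this point. Since $Ax=Ax^*$, it follows that
\[
|b-c|+|u-t|\le K\mu ,
\]
with $K$ independent of $a$ and $F$. Near $c_j\neq0$, the derivative of $|z|/(a+|z|)$ is $O(a)$. So (\ref{tail}) gives $\mu/((s+1)a)\le K'a\mu$ for another such constant $K'$. For small $a$ this forces $\mu=0$, and then $b=c$ and $u=t$. Thus $x=x^*$, a contradiction. \qed

\begin{thebibliography}{99}
\bibitem{AWY} C. An, H.-N. Wu and X. Yuan, {\it The springback penalty for robust signal recovery}, arXiv:2110.06754.
\bibitem{BV} R. Beier and B. V\"ocking, {\it Typical properties of winners and losers in discrete optimization}, SIAM J. Comput. 35 (2006), 855--881.
\bibitem{Bo} V. I. Bogachev, {\it Gaussian Measures}, American Mathematical Society, 1998.
\bibitem{CWB} E. Cand\`es, M. Wakin and S. Boyd, {\it Enhancing sparsity by reweighted $\ell_1$ minimization}, J. Fourier Anal. Appl. 14 (2008), 877--905.
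\bibitem{CMCX} M. Cho, K. V. Mishra, J.-F. Cai and W. Xu, {\it Block iterative reweighted algorithms for super-resolution of spectrally sparse signals}, arXiv:1507.08701.
\bibitem{DP1} V. Duval and G. Peyr\'e, {\it Exact support recovery for sparse spikes deconvolution}, arXiv:1306.6909.
\bibitem{DP2} V. Duval and G. Peyr\'e, {\it Sparse spikes deconvolution on thin grids}, arXiv:1503.08577.
\bibitem{KXAH} M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, {\it Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm}, IEEE Trans. Inform. Theory 61 (2015).
\bibitem{Kl} Y. Klioui, {\it SR-TL1: a square-root TL1-norm framework for noise-robust SMV DoA estimation under highly-coherent dictionaries}, arXiv:2608.20943.
\bibitem{PiP} K. Pieper and A. Petrosyan, {\it Nonconvex penalization for sparse neural networks}, arXiv:2004.11515.
\bibitem{ST} D. Spielman and S.-H. Teng, {\it Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time}, J. ACM 51 (2004), 385--463.
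\bibitem{WY} Y. Wang and W. Yin, {\it Sparse signal reconstruction via iterative support detection}, SIAM J. Imaging Sci. 3 (2010), 462--491.
\bibitem{YaX} Z. Yang and L. Xie, {\it Enhancing sparsity and resolution via reweighted atomic norm minimization}, arXiv:1408.5750.
\bibitem{YLHX} P. Yin, Y. Lou, Q. He and J. Xin, {\it Minimization of $\ell_{1-2}$ for compressed sensing}, SIAM J. Sci. Comput. 37 (2015), A536--A563.
\bibitem{YX} P. Yin and J. Xin, {\it Iterative $\ell_1$ minimization for non-convex compressed sensing}, arXiv:1604.07924.
\bibitem{ZX} S. Zhang and J. Xin, {\it Minimization of transformed $L_1$ penalty: theory, difference of convex function algorithm, and robust application in compressed sensing}, arXiv:1411.5735.
\end{thebibliography}

\end{document}
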